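# Sharp Recovery Rates for Many-to-Many Matching of Samples from Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity controlled optimal transport (SCOTM) matches two point sets while allowing each point at most $\rho$ partners. Its existing analysis does not say whether the returned pairs are the right ones. We answer this question for two independent samples of size $n$ in dimension $d\ge3$. We assume a positive $s$-Hölder source density, a strongly convex $C^{2,s}$ Brenier potential with $0<s\le1$, and sufficiently strong regularization. The reference is an oracle that gives each source its $\rho$ best targets at the population prices. A global minimizer of SCOTM misses an expected fraction $O(\rho^{-1/2}+(\rho/n)^{s/d})$ of the oracle's pairs. This holds for every budget on the flat torus, and for $\rho\le n^{1/(7d+1)}$ on a convex body in $\mathbb R^d$. Constant budgets are covered, and no logarithm is lost. For $\rho\le n/2$, every method that respects the budgets misses an expected fraction at least $1/(40\sqrt\rho)$, even if it knows both distributions. On the torus, averaging the partners of each point at a suitable budget estimates the transport map at the minimax rate, which one-to-one matching cannot do. The limit of infinite regularization is a minimum-cost flow problem, so these rates are attained in polynomial time.

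## I. Introduction

Two independent samples have no exact one-to-one correspondence. Liu et al. [1] therefore proposed to match each point to several others. Their method, SCOTM, bounds the number of non-zero entries in each row and column of an Optimal Transport (OT) plan. It adds a deformed $q$-entropy so that these budgets are used. They study feasibility and a penalty algorithm, and they evaluate the matched pairs empirically by precision and recall.

This leaves the premise of the method unproved. Do the matched pairs reflect the relation between the underlying distributions? How does their accuracy depend on the budget? Is anything gained over one-to-one matching?

These questions are delicate for two reasons. The feasible domain is non-convex. Also, with a constant budget each point interacts with only a few others, so laws of large numbers fail in a positive fraction of the space. Since the marginals must hold exactly, such local accidents can propagate.

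We answer the three questions for smooth distributions in dimension $d\ge3$ (Assumption III.1), for equal sample sizes and for regularization strong enough that the budgets bind. Our contributions are as follows.

1. We prove that a minimizer of SCOTM has expected precision and recall $1-O(\rho^{-1/2}+(\rho/n)^{s/d})$ with respect to the population oracle. The bound holds for all budgets on the torus, and up to a small power of $n$ on convex bodies.
2. We prove that, for $\rho\le n/2$, no method respecting the budgets improves on the term $\rho^{-1/2}$ in recall, for any distribution in the model.
3. On the torus, we show that averaging partners at the budget $\rho\asymp n^{2s/(d+2s)}$ is a minimax optimal estimator of the transport map, while $\rho=1$ is polynomially worse.

Section II reviews the background, and Section III states the results. The paper reports no experiments. All proofs are in the appendices.

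## II. Preliminary and Related Work

### A. Notation

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Constants $c,C>0$ depend only on the parameters $d,s,L,\mathcal X$ of Assumption III.1. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the difference $y-x$ is its shortest representative. A bipartite graph is identified with its edge set and with its $0/1$ matrix, and $E_i$ is the set of partners of row $i$ in $E$.

### B. Many-to-many Matching

Given points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, a plan $\mathbf T\in\mathbb R_+^{n\times n}$ is *feasible* if each row and each column sums to $1/n$ and has at most $\rho$ non-zero entries. With uniform marginals and equal budgets, SCOTM [1] minimizes

$$G(\mathbf T)=\sum_{i,j}\tfrac12|x_i-y_j|^2\,T_{ij}-\gamma H_q(\mathbf T)$$

over feasible plans. Here $H_q$ is the deformed entropy of [2]. Up to a constant, $-H_q(\mathbf T)$ equals $\sum T_{ij}^{2-q}/((2-q)(1-q))$ for $q\in[0,1)$, and $\sum T_{ij}\log T_{ij}$ for $q=1$. The matched pairs form the graph $\operatorname{supp}\mathbf T$.

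We also allow $\gamma=\infty$. In that case the feasible plans are restricted to entries in $\{0,1/(n\rho)\}$, and $G$ is the transport cost alone.

### C. Optimal Transport and Its Variants

**Sparse plans.** Budgets on the columns alone were introduced in [3]. The continuous counterpart of $\gamma=\infty$ is capacity-constrained OT [4]. Recent work describes the supports of convexly regularized plans between densities [5], [6]. It does not treat cardinality constraints between samples.

**Map estimation.** Hütter and Rigollet [7] found the minimax rate for smooth transport maps, up to logarithms. Averaging the unregularized empirical plan gives squared error $n^{-2/d}$ in high dimension [8], [9]. Manole et al. [9] reach the minimax rate on the torus by first estimating the two densities. Entropic plans are analyzed in [10], [11], [12], and regression on the empirical plan in [13]. Thus the rate in Theorem III.6 is known. What is new there is that a budgeted matching of the raw samples attains it.

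### D. Further Related Work

**Planted models.** Recovery of a hidden regular subgraph has been studied with independent edge weights [14]. Our samples are independent and contain no planted pairs. We know of no earlier recovery bound for many-to-many matching in this setting.

**Borrowed tools.** We expand the cost around the Bregman divergence of the Brenier potential, as in [10]. Cancelling sampling noise by an electrical flow comes from the PDE approach to random matching [15]. We also use Peyre's inequality [16]: if $U,V$ are measures of equal mass on $\mathbb T^d$ and $V$ has density at least $v>0$, then

$$W_2^2(U,V)\le 4v^{-1}\|U-V\|_{\dot H^{-1}}^2.\tag{1}$$

## III. Methodology

### A. Problem Formulation

**Assumption III.1.** Let $d\ge3$, $s\in(0,1]$ and $L\ge2$. The space $\mathcal X$ is $\mathbb T^d$ or a convex body in $\mathbb R^d$.

- The source law $\alpha$ has a density $f$ on $\mathcal X$ with $1/L\le f\le L$.
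- The potential $\varphi$ satisfies $L^{-1}I\preceq\nabla^2\varphi\preceq LI$. On the torus, $\varphi(x)-|x|^2/2$ is periodic.
- Both $f$ and $\nabla^2\varphi$ are $s$-Hölder with constant $L$.

The points $x_i\sim\alpha$ and $y_j\sim\beta:=(\nabla\varphi)_\#\alpha$ are all independent.

The optimal map from $\alpha$ to $\beta$ is $\nabla\varphi$. For $y=\nabla\varphi(z)$, define the reduced cost

$$D(x,y)=\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z).$$

On the torus we minimize this expression over the lifts of $z$. It equals $\frac12|x-y|^2$ minus a function of $x$ and a function of $y$. These two functions are the Kantorovich potentials, or population prices.

**Definition III.2.** The *oracle matching* $O$ joins each $x_i$ to the $\rho$ targets with the smallest $D(x_i,y_j)$. Ties have probability zero. For a feasible plan, put

$$\operatorname{miss}(\mathbf T)=\frac{|O\setminus\operatorname{supp}\mathbf T|}{n\rho},\qquad \operatorname{gap}(\mathbf T)=G(\mathbf T)-\min G,$$

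$$\operatorname{err}(\mathbf T)=\frac1n\sum_i\Big|\,n\sum_jT_{ij}(y_j-x_i)-\big(\nabla\varphi(x_i)-x_i\big)\Big|^2 .$$

Recall equals $1-\operatorname{miss}$. Precision is at least as large, because $|\operatorname{supp}\mathbf T|\le n\rho$. The quantity $\operatorname{err}$ compares the weighted mean of a point's partners with its true image. When $\alpha=\beta$, the oracle is the $\rho$-nearest-neighbor graph.

### B. Recovery Guarantees

Set

$$h=(\rho/n)^{1/d},\qquad \delta=\rho^{-1/2}+h^s,\qquad \kappa=\gamma\,(n\rho)^{q-1}.$$

**Theorem III.3.** *Let Assumption III.1 hold and let $1\le\rho\le n$. If $\mathcal X$ is a convex body, assume also $\rho\le n^{1/(7d+1)}$. There are constants $C_*,C$ such that the following holds for all $q\in[0,1]$ and all $\gamma\le\infty$ with $\kappa\ge C_*h^2$. Every feasible plan $\mathbf T$ computed from the samples satisfies*

*(a)* $\ \mathbb E\operatorname{miss}(\mathbf T)\le C\big(\delta+h^{-1}\sqrt{\mathbb E\operatorname{gap}(\mathbf T)}\big)$;

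*(b)* $\ \mathbb E\operatorname{err}(\mathbf T)\le C\big(h^2\delta^2+\mathbb E\operatorname{gap}(\mathbf T)\big)$;

*(c)* $\ 1-\mathbb E|\operatorname{supp}\mathbf T|/(n\rho)\le C\big(h^2\delta^2+\mathbb E\operatorname{gap}(\mathbf T)\big)/\kappa$, *if $\gamma<\infty$.*

Part (c) quantifies the claim in [1] that the entropy makes points use their budgets. For fixed $\rho$, fixed $\gamma>0$ and fixed $q>1-2/d$, the condition on $\kappa$ holds for all large $n$.

The first term in (a) is unavoidable.

**Theorem III.4.** *Let Assumption III.1 hold and let $\rho\le n/2$. Let $E$ be any random graph in which each target has at most $\rho$ partners. It may depend on the samples and on $\alpha,\beta$. Then*

$$\mathbb E|O\setminus E|/(n\rho)\ge 1/(40\sqrt\rho).$$

Since $h^s\le\rho^{-1/2}$ exactly when $\rho\le n^{2s/(d+2s)}$, the two theorems combine as follows.

**Corollary III.5.** *Under the hypotheses of Theorem III.3, if $\rho\le\min\{n/2,\ n^{2s/(d+2s)}\}$, then every minimizer satisfies $\mathbb E\operatorname{miss}(\mathbf T)\asymp\rho^{-1/2}$.*

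In this range, knowing both distributions would improve the error of a budgeted matching by at most a constant factor. In particular, on the torus or a convex body, a large constant budget gives expected recall close to one for all large $n$.

The next theorem separates many-to-many from one-to-one matching.

**Theorem III.6.** *Let Assumption III.1 hold with $\mathcal X=\mathbb T^d$.*

1. *If $\rho=\lceil n^{2s/(d+2s)}\rceil$ and $\kappa\ge C_*h^2$, every minimizer has $\mathbb E\operatorname{err}\lesssim n^{-(2+2s)/(d+2s)}$.*
2. *Every estimator of the displacements $\nabla\varphi(x_i)-x_i$ has mean squared error $\gtrsim n^{-(2+2s)/(d+2s)}$ for some $(f,\varphi)$ in the model.*
3. *If $\rho=1$, every feasible plan has $\mathbb E\operatorname{err}\gtrsim n^{-2/d}$, for every $(f,\varphi)$ in the model.*

For example, with $d=3$ and $s=1$, many-to-many matching has error $n^{-4/5}$. One-to-one matching has error at least of order $n^{-2/3}$.

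### C. Optimization

For $\gamma=\infty$, the problem is a linear program with constraints $0\le T_{ij}\le1/(n\rho)$, whose vertices are scaled $\rho$-regular graphs. A minimum-cost flow algorithm solves it exactly in polynomial time.

For finite $\gamma$, Theorem III.3 gives the same rates for any solver with expected gap $O(h^2\delta^2)$. We do not claim that the penalty algorithm of [1] reaches this accuracy.

**Outline of the proof.** At the population prices, each row would choose the targets in an ellipsoid of diameter about $h$. Up to a constant, the objective is a sum of non-negative penalties for departing from these choices. It therefore suffices to build one feasible plan with a small penalty.

The ellipsoids violate the budgets by a relative amount $\delta$. We correct the degrees along alternating paths that stay within relative distance about $\delta$ of the ellipsoid boundaries. This changes a fraction $\delta$ of the pairs at price $h^2\delta$ each. The construction fails in rare regions, which we repair with a small reserve of mass taken from every point.

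## Conclusion

For samples from smooth densities in dimension at least three, strongly regularized SCOTM recovers the oracle's pairs with error of exact order $\rho^{-1/2}$ in the range of Corollary III.5. On the torus it also gives a minimax optimal map estimator. We have not treated dimensions one and two, unequal sample sizes, weak regularization, or large budgets on domains with boundary.

## Appendix A. Proof of Theorem III.3

Sections A.1–A.6 treat the torus, and Section A.7 treats convex bodies.

We may assume $h\le h_0$ for a small constant $h_0$. Otherwise (a) and (b) hold because both errors are bounded, and (c) follows from (4) below by comparison with any $\rho$-regular graph.

Put $\mathbf P=n\rho\mathbf T$, $\eta=h^2/\kappa\le1/C_*$, and $\delta_0=\rho^{-1/2}+C_0h^s\asymp\delta$. The constant $C_0\ge1$ is fixed in Section A.4. Then $h_0$ is chosen, with $C_0h_0^s\le1/32$, and $C_*$ is chosen last.

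We use three probabilistic conventions.

- $\xi=O_*(t)$ means $\mathbb E|\xi|^m\le C_mt^m$ for every $m$.
- An event is *negligible* if its probability is at most $C_m\rho^{-m}$ for every $m$.
- $\xi$ is *small* if $|\xi|\le Ch^s+O_*(\rho^{-1/2})$.

A small variable has second moment $O(\delta_0^2)$. It exceeds a given positive constant only on a negligible event, once $h_0$ is small enough.

We use Rosenthal's inequality in the following form. Take independent variables bounded by $M$, with second moments summing to $O(M^2\nu)$, where $\nu\ge1$. Their sum deviates from its mean by $O_*(M\sqrt\nu)$.

### A.1 The reference graph

Let $z_j=(\nabla\varphi)^{-1}(y_j)$. All the $x_i$ and $z_j$ are then independent with law $\alpha$. From now on $D(x,z)$ stands for $D(x,\nabla\varphi(z))$.

The lift $\tilde z$ attaining $D(x,z)$ is the one for which $\nabla\varphi(\tilde z)$ is nearest to $x$. Put $r(x,z)=\nabla\varphi(\tilde z)-\nabla\varphi(x)$. Then

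$$\operatorname{err}=\frac1n\sum_i\Big|\frac1\rho\sum_jP_{ij}r_{ij}\Big|^2 .$$

The Hessian bounds give $D\asymp|x-z|^2$ and $|r|^2\lesssim D$. If $|x-z|=O(h)$, then $\tilde z$ is the lift nearest to $x$.

Define $\tau(x)>0$ and a norm $\|\cdot\|_x$ by

$$\|v\|_x^2=\frac{v^\top\nabla^2\varphi(x)v}{2\tau(x)},\qquad nf(x)\operatorname{vol}\{v:\|v\|_x\le1\}=\rho .$$

The function $\tau/h^2$ is $s$-Hölder and bounded above and below. Put

$$\sigma(x,z)=D(x,z)/\tau(x),\qquad A=\{(i,j):\sigma_{ij}\le1\}.$$

Call a pair *near* if $\sigma\le6$, and *far* otherwise. For $x,z$ within $O(h)$ of a point $x_0$, Taylor's formula gives

$$\sigma(x,z)=\|z-x\|_{x_0}^2+O(h^s),\qquad r(x,z)=\nabla^2\varphi(x_0)(z-x)+O(h^{1+s}).\tag{2}$$

**Weights.** Let $\psi$ be the convex function on $[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''(t)=t^{-q}$. Then $\psi(0)=1/(2-q)$. The inverse of $\psi'$ is $\exp_q(y)=(1+(1-q)y)^{1/(1-q)}$, with $\exp_1=\exp$.

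Put $g(y)=\min_{t\ge0}\{yt+\kappa\psi(t)\}$. For $|y|\le\kappa/4$, the minimizer is

$$g'(y)=\exp_q(-y/\kappa)\in[3/4,4/3].$$

Also $g$ is non-decreasing, $g(0)=0$ and $g(y)\le y$. We take $C_*$ large enough that $\kappa\ge24\max\tau$.

Choose $u(x)\in[0,\tau(x)]$ so that $\exp_q((u(x)-\tau(x)|v|^2)/\kappa)$ has average $1$ over the unit ball. Monotonicity gives $|u(x)-u(x')|\le|\tau(x)-\tau(x')|$. For near pairs, put

$$W(x,z)=\exp_q\big((u(x)-D(x,z))/\kappa\big)=1+O(\eta).$$

For $\gamma=\infty$, set $u=0$, $W=1$ and $g(y)=y$, and omit all terms containing $\psi$ or $\eta$.

**Cells and flows.** Divide the torus into $K^d$ equal cubic cells of side $1/K\asymp h$. Two cells are *neighbors* if they share a face. We choose the side so that $\|z-x\|_x\le1/4$ whenever $x,z$ lie in the same cell or in neighboring cells. Such a pair $(x_i,z_j)$ is called *adjacent*.

Let $I_Q=\{i:x_i\in Q\}$ and $J_Q=\{j:z_j\in Q\}$. A cell is *regular* if both sizes are within a factor two of $n\alpha(Q)\asymp\rho$. Let $N_Q=O_*(\rho)$ be the number of sample points within a sufficiently large constant multiple of $h$ from $Q$.

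A *flow* is an antisymmetric function $\Phi(Q,Q')$ supported on cells at distance $O(h)$. Its divergence is $\operatorname{div}\Phi(Q)=\sum_{Q'}\Phi(Q,Q')$. Rerouting along fixed shortest grid paths gives a flow between neighbors with the same divergence. Each new value is a signed sum of $O(1)$ nearby old values.

A matrix $\mathbf V$ supported on near pairs has the flow

$$F_{\mathbf V}(Q,Q')=\sum_{I_Q\times J_{Q'}}V_{ij}-\sum_{I_{Q'}\times J_Q}V_{ij}.$$

Its divergence at $Q$ is the total of the row sums over $I_Q$ minus the total of the column sums over $J_Q$.

**Lemma A.1.** *Let $V^0_{ij}=(W_{ij}-1)A_{ij}$. Statements about a row or column below hold conditionally on its own point.*

1. *The row and column sums of $A$ are $\rho(1+\text{small})$, and $F_A=\rho^2\cdot\text{small}$.*
2. *The row and column sums of $\mathbf V^0$ are $\eta\rho\cdot\text{small}$, and $F_{\mathbf V^0}=\eta\rho^2\cdot\text{small}$.*
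3. *$\sum_{j\in A_i}W_{ij}r_{ij}=\rho h\cdot\text{small}$.*
4. *Call a row or column typical if, for every $w\in[\delta_0,2]$, at most $Cw\rho$ of its pairs have $|\sigma-1|\le w$. For a suitable $C$, being atypical is negligible. So is the event that a given cell is irregular.*

*Proof.* Consider the three bounded kernels

$$k=\mathbf 1_{\sigma\le1},\qquad k=\eta^{-1}(W-1)\mathbf 1_{\sigma\le1},\qquad k=h^{-1}Wr\,\mathbf 1_{\sigma\le1}.$$

By (2), within $O(h)$ of any $x_0$, each is within $O(h^s)$ of a function $k_0(z-x)$. The only exception is the shell $|\|z-x\|_{x_0}^2-1|=O(h^s)$, which has relative volume $O(h^s)$.

The first two functions $k_0$ are even and the third is odd. The definitions of $\tau$ and $u$ give $nf(x_0)\int k_0=\rho,0,0$, respectively. The conditional means of the row and column sums are therefore within $O(\rho h^s)$ of these values. Their fluctuations are $O_*(\sqrt\rho)$.

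For the two even kernels, the mean flow is

$$n^2\iint_{Q\times Q'}\big(k(x,z)-k(z,x)\big)f(x)f(z)\,dx\,dz=O(\rho^2h^s).$$

Apply Rosenthal's inequality to a block sum given the $z_j$, and then to its conditional mean. This bounds the fluctuation by $O_*(\rho^{3/2})$.

Finally, by (2), the count in part 4 is binomial with mean $O(w\rho)$, and $w\rho\ge\sqrt\rho$. Chernoff's bound and a union bound over $O(1+\log\rho)$ dyadic values of $w$ prove the first claim. Regularity also follows from Chernoff's bound. ∎

For a graph $E$, let $m_i$ and $m'_j$ be the row and column degrees of $E\triangle A$. Put $e(E)=\sum_{E\triangle A}\min\{|\sigma_{ij}-1|,1\}$.

**Lemma A.2.** *Every random graph $E$ with degrees at most $\rho$ satisfies*

$$\mathbb E\Big[\sum_im_i^2+\sum_jm_j'^2\Big]\lesssim n\rho^2\delta_0^2+\rho\,\mathbb E\,e(E).\tag{3}$$

*Proof.* Let $e_i$ be the contribution of row $i$ to $e(E)$. A typical row has $m_i\le Cw\rho+2e_i/w$ for all $w\in[\delta_0,2]$. Take $w=\max\{\delta_0,\sqrt{e_i/\rho}\}$ if this is at most $2$. Otherwise use $m_i\le\rho+|A_i|\lesssim\rho$. In both cases $m_i^2\lesssim\rho^2\delta_0^2+\rho e_i$.

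Atypical rows are negligible and have $m_i=O_*(\rho)$. Columns are treated in the same way. ∎

### A.2 The objective as a sum of penalties

Let $\mathbf T$ be feasible with support $E$. Substituting $\mathbf T=\mathbf P/(n\rho)$ and using the marginal constraints gives

$$n\rho\,G(\mathbf T)=\sum_{E}\big(D_{ij}P_{ij}+\kappa\psi(P_{ij})\big)+\kappa\psi(0)\,(n\rho-|E|)+\text{const}.\tag{4}$$

The constant depends on the samples but not on the plan.

Write $\tau_i=\tau(x_i)$ and $u_i=u(x_i)$, and define

$$\lambda_i=g(\tau_i-u_i)\in[0,\tau_i],\qquad p_{ij}=g(D_{ij}-u_i)-\lambda_i,$$

$$J_{ij}(t)=(D_{ij}-u_i)t+\kappa\psi(t)-\lambda_i.$$

Then $n\rho\,G=\mathcal E+\text{const}$, where $\mathcal E=\sum_i\mathcal E_i$ and

$$\mathcal E_i=\sum_{j\in E_i}J_{ij}(P_{ij})-\sum_{j\in A_i}p_{ij}+(\kappa\psi(0)-\lambda_i)(\rho-|E_i|).$$

For a near pair, $p_{ij}$ has the sign of $\sigma_{ij}-1$, and $|p_{ij}|\asymp h^2|\sigma_{ij}-1|$. Moreover $J_{ij}(t)=p_{ij}+\Gamma_{ij}(t)$, where

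$$\Gamma_{ij}(t)=\kappa\big(\psi(t)-\psi(W_{ij})-\psi'(W_{ij})(t-W_{ij})\big).$$

Since $\psi''\ge1/3$ on $(0,3]$, convexity gives

$$\Gamma_{ij}(t)\gtrsim\kappa\min\{|t-W_{ij}|^2,\ |t-W_{ij}|\}\qquad(t\ge0).$$

For $t\in[1/2,2]$ we also have $\Gamma_{ij}(t)\le\kappa|t-W_{ij}|^2$.

For a far pair, $D_{ij}/2-u_i\ge2\tau_i$. Hence

$$J_{ij}(t)\ge\tfrac12D_{ij}t+g(2\tau_i)-\tau_i\ge\tfrac12(D_{ij}t+\tau_i),\qquad J_{ij}(1)\le D_{ij}.$$

Finally, $\kappa\psi(0)-\lambda_i\ge\kappa/4$. Altogether,

$$\mathcal E_i\gtrsim h^2e_i+\sum_{j\in E_i,\text{ near}}\Gamma_{ij}(P_{ij})+\sum_{j\text{ far}}D_{ij}P_{ij}+\kappa(\rho-|E_i|).\tag{5}$$

Sections A.3–A.6 prove the following estimate.

**Proposition A.3.** $\ \mathbb E\min\mathcal E\lesssim n\rho h^2\delta_0^2$.

*Proof of Theorem III.3, given Proposition A.3.* We have

$$\mathbb E\,\mathcal E(\mathbf T)\lesssim n\rho\big(h^2\delta_0^2+\mathbb E\operatorname{gap}(\mathbf T)\big).$$

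Part (c) now follows from (5).

The sets $O_i$ and $A_i$ are nested, since both are sublevel sets of $D(x_i,\cdot)$. Thus

$$|O_i\setminus E_i|\le m_i+\big||A_i|-\rho\big|.$$

Lemma A.1, (3), (5) and the Cauchy–Schwarz inequality give (a).

For (b), write

$$\sum_jP_{ij}r_{ij}=\sum_{j\in A_i}W_{ij}r_{ij}+O(hm_i)+\sum_{j\in E_i,\text{ near}}(P_{ij}-W_{ij})r_{ij}+\sum_{j\text{ far}}P_{ij}r_{ij}.$$

Lemma A.1 and (3) control the first two terms.

In the third term, $\sum|P_{ij}-W_{ij}|\lesssim\rho$, and there are at most $\rho$ summands. Separating the differences below and above $1$ gives

$$\Big(\sum|P_{ij}-W_{ij}|\Big)^2\lesssim\frac\rho\kappa\sum\Gamma_{ij}(P_{ij}).$$

The square of the third term is therefore $O(\eta\rho\,\mathcal E_i)$.

The square of the fourth term is at most $\rho\sum_{\text{far}}P_{ij}|r_{ij}|^2\lesssim\rho\,\mathcal E_i$. Dividing by $n\rho^2$ and summing over $i$ proves (b). ∎

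### A.3 Correcting marginals on adjacent pairs

Let $\mathbf a,\mathbf b\in\mathbb R^n$, and let $\Phi$ be a flow between neighbors with

$$\operatorname{div}\Phi(Q)=\sum_{I_Q}a_i-\sum_{J_Q}b_j .$$

We define a signed matrix $\mathbf B$ supported on adjacent pairs. For neighbors $Q,Q'$, put

$$B_{ij}=\frac{\Phi(Q,Q')}{2|I_Q||J_{Q'}|}\qquad\text{on }I_Q\times J_{Q'}.$$

On $I_Q\times J_Q$, put

$$B_{ij}=\frac{a'_i}{|J_Q|}+\frac{b'_j}{|I_Q|}-\frac{S}{|I_Q||J_Q|},$$

where

$$a'_i=a_i-\frac{\operatorname{div}\Phi(Q)}{2|I_Q|},\qquad b'_j=b_j+\frac{\operatorname{div}\Phi(Q)}{2|J_Q|},\qquad S=\sum_{I_Q}a'_i=\sum_{J_Q}b'_j .$$

Suppose that $Q$ and its neighbors are regular. Direct summation shows that the rows in $I_Q$ sum to $a_i$ and the columns in $J_Q$ sum to $b_j$. Also

$$\sum_{i\in I_Q}\sum_jB_{ij}^2\lesssim\frac1\rho\Big(\sum_{I_Q}a_i^2+\sum_{J_Q}b_j^2\Big)+\frac1{\rho^2}\sum_{Q'}\Phi(Q,Q')^2,\tag{6}$$

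$$\max_{i\in I_Q,\ j}|B_{ij}|\lesssim\frac{\max_{I_Q}|a_i|+\max_{J_Q}|b_j|}{\rho}+\frac{\max_{Q'}|\Phi(Q,Q')|}{\rho^2}.\tag{7}$$

We first apply this with $a_i$ and $b_j$ equal to $\rho$ minus the row and column degrees of $A$. The required divergence is

$$\rho\,(|I_Q|-|J_Q|)-\operatorname{div}F_A(Q).$$

Let $\Theta_Q$ be the electrical flow on the grid with divergence $\mathbf 1_Q-K^{-d}$. The non-zero eigenvalues of the grid Laplacian are at least $16|\xi|^2/K^2$, for integer vectors $\xi\in(-K/2,K/2]^d$. Hence the energy of $\Theta_Q$ is

$$O\Big(K^{2-d}\sum_{\xi\ne0}|\xi|^{-2}\Big)=O(1),$$

because $d\ge3$. By translation invariance, $\sum_Q\Theta_Q(e)^2=O(1)$ for every grid edge $e$.

Let $Q(x)$ be the cell containing $x$. The flow

$$\Theta=\sum_{i=1}^n\big(\Theta_{Q(x_i)}-\Theta_{Q(z_i)}\big)$$

has divergence $|I_Q|-|J_Q|$. On each edge it is a sum of bounded, independent, centered variables with total variance $O(\rho)$. Thus $\Theta(e)=O_*(\sqrt\rho)$.

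Take $\Phi=\rho\Theta-F_A$, rerouted between neighbors. Then $a_i/\rho$, $b_j/\rho$ and $\Phi/\rho^2$ are all small.

The matrix $A+\mathbf B$ has the desired marginals wherever the cells are regular. However, its entries may exceed $1$. The next step moves the correction to pairs where it is admissible and cheap.

### A.4 Routing through thin shells

Let $\mathcal D=\{2^k\delta_0:k\ge0\}\cap(0,1/8]$. For $w\in\mathcal D$, define the shells

$$S_w^+=\{1+w<\sigma\le1+2w\},\qquad S_w^-=\{1-2w\le\sigma<1-w\}.$$

They are pairwise disjoint and contain no adjacent pair. Moreover $S_w^-\subset A$ and $S_w^+\cap A=\emptyset$.

A *$(w,\pm)$-path* for $(i,j)$ is a pair $(i',j')$ such that $(i,j'),(i',j)\in S_w^\pm$ and $(i',j')\in S_w^\mp$.

**Lemma A.4.** *Condition on an adjacent pair $(x_i,z_j)=(x,z)$, and fix $w\in\mathcal D$ and a sign. Outside a negligible event, there are at least $cw^3\rho^2$ such paths.*

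*Proof.* Let $\Delta^\pm$ be the middle halves of the intervals defining $S^\pm_w$. Choose $C_0$ so that the error in (2) is less than $\delta_0/4$ for points within distance $2$ of $x$ in $\|\cdot\|_x$. It then suffices to count sample pairs $(x',z')$ with

$$\|z'-x\|_x^2\in\Delta^\pm,\qquad \|z-x'\|_x^2\in\Delta^\pm,\qquad \|z'-x'\|_x^2\in\Delta^\mp.\tag{8}$$

We need one geometric fact. Suppose $1/2\le|v-v'|\le3/2$, and let $\Delta,\Delta'\subset[3/4,5/4]$ be intervals. Then

$$\operatorname{vol}\{y:|y-v|^2\in\Delta,\ |y-v'|^2\in\Delta'\}\asymp|\Delta||\Delta'|.$$

To see this, use cylindrical coordinates around the line through $v$ and $v'$, with radial coordinate $\varrho$. The change to the two squared distances has Jacobian $4\varrho|v-v'|$. All three triangle inequalities hold with a fixed margin, so every pair of values is attained, and $\varrho\asymp1$.

Put $\nu=w^2\rho\ge1$. If $z'$ satisfies the first condition in (8), then $\|z'-z\|_x\in[1/2,3/2]$. The admissible $x'$ therefore have $\alpha$-measure $\asymp\nu/n$. The same holds with the roles of $x'$ and $z'$ exchanged.

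Let $\omega(x')$ count the sample points $z'$ that satisfy (8) together with $x'$. It is binomial with mean $O(\nu)$, so $\omega(x')=O_*(\nu)$. It vanishes outside a set of $\alpha$-measure $O(\rho/n)$.

Outside a negligible event, at least $cw\rho$ sample points satisfy the first condition in (8). In that case $n\int\omega\,d\alpha\gtrsim w\rho\nu$.

By Fubini's theorem and the moment bounds, the integral of $n\omega$ over $\{\omega>\nu\rho^{1/4}\}$ has expectation at most $C_m\rho^{-m}$ for every $m$. By Markov's inequality, outside another negligible event, the truncation $\bar\omega=\min\{\omega,\nu\rho^{1/4}\}$ still satisfies $n\int\bar\omega\,d\alpha\gtrsim w\rho\nu$.

Now condition on the targets and sum $\bar\omega$ over the other $n-1$ sources. By Chernoff's bound, the sum falls below half its mean with probability at most

$$\exp(-cw\rho^{3/4})\le\exp(-c\rho^{1/4}).$$

Since $w\rho\nu=w^3\rho^2$, the lemma follows. ∎

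Let $c_1>0$ be a small constant. Call a cell $Q$ *good* if $\delta_0\le1/16$ and the following hold.

- Within a sufficiently large constant multiple of $h$ from $Q$, all cells are regular and all rows and columns are typical.
- Every adjacent pair with $i\in I_Q$ has the paths of Lemma A.4, for all $w\in\mathcal D$ and both signs.
- $|B_{ij}|\le c_1/16$ for all $i\in I_Q$ and all $j$.

Otherwise $Q$ is *bad*. Being bad is negligible. This follows from Lemmas A.1 and A.4, (7), and union bounds over an expected $O(\rho^2)$ nearby points and pairs. If $\delta_0>1/16$, then $\rho$ is bounded and the claim is trivial.

Let $\mathbf B^{\mathrm g}$ be the restriction of $\mathbf B$ to rows in good cells. For each of its non-zero entries, choose the smallest $w\in\mathcal D$ with $|B_{ij}|\le c_1w$. This exists because $\max\mathcal D>1/16$, and it satisfies $w\lesssim\delta_0+|B_{ij}|$.

Split $B_{ij}$ equally among the $(w,\operatorname{sign}B_{ij})$-paths. On each path, add its signed share to $(i,j')$ and $(i',j)$, and subtract it from $(i',j')$. Apply all these changes to $A$, and call the result $\mathbf P'$. It has the same marginals as $A+\mathbf B^{\mathrm g}$.

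Entries in $S_w^+$ only increase from $0$, and entries in $S_w^-$ only decrease from $1$. By typicality, each entry of $S_w^\pm$ lies on $O(w^2\rho^2)$ of the paths used. Each path carries $O(c_1/(w^2\rho^2))$. For small $c_1$ we therefore have $0\le P'_{ij}\le1$.

Finally, by (6) and the smallness of $a_i/\rho$, $b_j/\rho$ and $\Phi/\rho^2$,

$$\mathbb E\sum|\sigma_{ij}-1|\,|P'_{ij}-A_{ij}|\lesssim\mathbb E\sum\big((B^{\mathrm g}_{ij})^2+\delta_0|B^{\mathrm g}_{ij}|\big)\lesssim n\rho\delta_0^2.\tag{9}$$

Here we used that $\mathbf B^{\mathrm g}$ has $O(n\rho)$ non-zero entries and that there are $O(n/\rho)$ cells.

### A.5 Repairing the bad cells

Call a cell *spoiled* if it lies within a sufficiently large constant multiple of $h$ from a bad cell. For any variables $\xi_Q=O_*(1)$, the Cauchy–Schwarz inequality gives

$$K^{-d}\sum_Q\mathbb E\big[|\xi_Q|\,\mathbf 1_{Q\text{ spoiled}}\big]\lesssim\rho^{-7}.\tag{10}$$

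Put $\varepsilon=\rho^{-4}$. We construct $\bar{\mathbf P}\in[0,1]^{n\times n}$ with all row and column sums equal to $\rho$, such that

$$\mathbb E\sum|\sigma_{ij}-1|\,|\bar P_{ij}-A_{ij}|\lesssim n\rho\delta_0^2.\tag{11}$$

**Large budgets.** Suppose $3L\rho^9>n$. With probability $1-O(n^{-10})$ no cell is bad, and we take $\bar{\mathbf P}=\mathbf P'$. Otherwise we take all entries equal to $\rho/n$. The sum in (11) is always $O(n^3)$, so (11) follows from (9).

**Small budgets.** Suppose $3L\rho^9\le n$. Obtain $\mathbf P^\circ$ from $\mathbf P'$ by setting to zero every row and column whose sum differs from $\rho$. Let $a_i^\circ,b_j^\circ\in[0,\rho]$ be the resulting deficits. All changed entries and all deficits lie in spoiled cells. Moreover,

$$\sum_{I_Q}a_i^\circ-\sum_{J_Q}b_j^\circ=\operatorname{div}\Psi(Q),\qquad \Psi=\Phi-F_{\mathbf B^{\mathrm g}}+F_{\mathbf P'-\mathbf P^\circ}.$$

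Between two good cells, $F_{\mathbf B^{\mathrm g}}=\Phi$. In general $|\Phi-F_{\mathbf B^{\mathrm g}}|\le|\Phi|$. Hence $\Psi$ is supported on spoiled cells, and

$$|\Psi(Q,Q')|\lesssim|\Phi(Q,Q')|+N_Q^2=O_*(\rho^2).$$

By (10),

$$\mathbb E\sum_ia_i^\circ+\mathbb E\sum(P'_{ij}-P^\circ_{ij})\lesssim n\rho^{-6},\qquad \mathbb E\sum\Psi^2\lesssim n\rho^{-4}.\tag{12}$$

We shall set $\bar{\mathbf P}=(1-\varepsilon)\mathbf P^\circ+\mathbf R$. The matrix $\mathbf R$ must have entries in $[0,\varepsilon]$ and marginals $\varepsilon\rho+(1-\varepsilon)a_i^\circ$ and $\varepsilon\rho+(1-\varepsilon)b_j^\circ$.

Let $k_t$ be the uniform density on the cube of side $t\le1$ centered at $0$. Let $\alpha_n$ be the empirical law of the $x_i$. By (1) and Fourier expansion,

$$\mathbb EW_2^2(\alpha_n,\alpha)\lesssim t^2+\frac1n\sum_{\xi\ne0}\frac{|\hat k_t(\xi)|^2}{|\xi|^2}\lesssim t^2+\frac{t^{2-d}}n.$$

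For the last step, split the sum at $|\xi|=1/t$ and use $\|k_t\|_2^2=t^{-d}$. Taking $t=n^{-1/d}$ gives $\mathbb EW_2^2(\alpha_n,\alpha)\lesssim h^2$.

Write an optimal coupling of $\alpha_n$ and $\alpha$ as $n^{-1}\sum_i\delta_{x_i}\otimes\alpha^{(i)}$. Define $t_0\le t_1\le1$ by

$$nt_0^d=3L\rho,\qquad nt_1^d=3L\rho/\varepsilon^2 .$$

Give row $i$ the density

$$U_i=\underbrace{\varepsilon\rho\;\alpha^{(i)}*k_{t_0}}_{\text{reserve}}+\underbrace{(1-\varepsilon)a_i^\circ\,K^d\,\mathbf 1_{Q(x_i)}*k_{t_1}}_{\text{deficit}}.$$

Define $V_j$ for the columns in the same way, using the $z_j$ and $b_j^\circ$. The totals $U=\sum U_i$ and $V=\sum V_j$ have equal mass. They also have the same reserve part $\varepsilon\rho n\,\alpha*k_{t_0}$, which is at least $\varepsilon\rho n/L$.

Let $\pi$ be an optimal coupling of $U$ and $V$, and set

$$R_{ij}=\iint\frac{U_i(x)}{U(x)}\,\frac{V_j(z)}{V(z)}\,d\pi(x,z).$$

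This matrix has the required marginals.

To bound $R_{ij}$, split $U_i$ and $V_j$ into their two parts. Bound one ratio by its supremum and integrate the other.

- The two reserves contribute at most $\varepsilon\rho L/(nt_0^d)=\varepsilon/3$.
- The row deficit, against all of $V_j$, contributes at most $L\rho/(\varepsilon nt_1^d)=\varepsilon/3$.
- The column deficit contributes at most $\varepsilon/3$ by symmetry.

Thus $R_{ij}\le\varepsilon$.

It remains to bound the cost of $\mathbf R$. For a smooth function $\zeta$ with cell averages $\zeta_Q$, summation by parts and the Poincaré inequality give

$$\Big|\sum_Q\zeta_Q\operatorname{div}\Psi(Q)\Big|^2\lesssim h^{2-d}\,\|\nabla\zeta\|_2^2\sum\Psi^2 .$$

Convolution does not increase the $\dot H^{-1}$ norm. Hence (1) yields

$$W_2^2(U,V)\lesssim\frac{h^2}{\varepsilon\rho^2}\sum\Psi^2 .$$

Since $t_1^2\lesssim h^2\rho^6$, the triangle inequality and (12) give

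$$\mathbb E\sum R_{ij}|x_i-z_j|^2\lesssim\varepsilon\rho nh^2+t_1^2\,\mathbb E\sum_i a_i^\circ+\mathbb EW_2^2(U,V)\lesssim nh^2.$$

Also $\mathbb E\sum R_{ij}\lesssim n$ and $\varepsilon\sum P^\circ_{ij}\le n$. Since $n\le n\rho\delta_0^2$, these bounds, (9) and (12) prove (11).

**Rounding.** The polytope of matrices in $[0,1]^{n\times n}$ with all sums $\rho$ has integral vertices. So $\bar{\mathbf P}$ is the conditional mean of a random $\rho$-regular graph $E$. Because $A$ has entries in $\{0,1\}$, (11) gives

$$\mathbb E\sum_{E\triangle A}|\sigma_{ij}-1|\lesssim n\rho\delta_0^2.\tag{13}$$

For $\gamma=\infty$, this already proves Proposition A.3.

### A.6 Adjusting the weights

Let $\gamma<\infty$. Call a cell *intact* if, within a sufficiently large constant multiple of $h$ from it, all cells are regular and all adjacent pairs belong to $E$.

Away from spoiled cells, adjacent pairs have $\bar P_{ij}\ge1-\varepsilon$, except on the event of probability $O(n^{-10})$ in the large-budget case. A union bound shows that some such pair near a given cell is missing with probability $O(\rho^2\varepsilon)=O(\rho^{-2})$. With (10), this gives, for any $\xi_Q=O_*(1)$,

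$$K^{-d}\sum_Q\mathbb E\big[|\xi_Q|\,\mathbf 1_{Q\text{ not intact}}\big]\lesssim\rho^{-1}.\tag{14}$$

Put $V_{ij}=W_{ij}-1$ on the near pairs of $E$ whose row lies in an intact cell, and $V_{ij}=0$ elsewhere. Apply Section A.3 to the marginals of $\mathbf V$ and the rerouted flow $F_{\mathbf V}$. These data vanish away from intact cells. We obtain a matrix $\tilde{\mathbf B}$ with the same marginals as $\mathbf V$, supported on adjacent pairs of $E$.

By (7), $|\tilde B_{ij}|\lesssim\eta$. For large $C_*$, the matrix

$$\mathbf P=E+\mathbf V-\tilde{\mathbf B}$$

is supported on $E$, has entries in $[1/2,2]$ there, and has all sums equal to $\rho$. It therefore defines a feasible plan.

The entries of $\mathbf V-\mathbf V^0$ are $O(\eta)$. They vanish outside $E\triangle A$ and the pairs of $A$ whose row lies in a non-intact cell. Let $s_i$ and $s'_j$ be the degrees of this exceptional graph. By (3), (13) and (14),

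$$\mathbb E\Big[\sum_i s_i^2+\sum_j s_j'^2\Big]\lesssim n\rho^2\delta_0^2+\mathbb E\sum_{Q\text{ not intact}}N_Q^3\lesssim n\rho^2\delta_0^2 .$$

Wherever $F_{\mathbf V}(Q,Q')\ne0$, both cells are regular. There the Cauchy–Schwarz inequality gives

$$F_{\mathbf V}(Q,Q')^2\lesssim F_{\mathbf V^0}(Q,Q')^2+\eta^2\rho\sum_{i\in I_Q\cup I_{Q'}}s_i^2.$$

Lemma A.1 and (6) now yield $\mathbb E\sum\tilde B_{ij}^2\lesssim\eta^2n\rho\delta_0^2$.

Far pairs of $E$ keep weight $1$. The upper bounds in Section A.2 therefore give

$$\mathcal E\lesssim h^2\sum_{E\triangle A}|\sigma_{ij}-1|+\kappa\sum\tilde B_{ij}^2+\kappa\eta^2\rho\sum_{Q\text{ not intact}}|I_Q|.$$

Since $\kappa\eta^2\le h^2$, equations (13) and (14) show that the expectation is $O(n\rho h^2\delta_0^2)$. This proves Proposition A.3. ∎

### A.7 Convex bodies

The extra hypothesis is equivalent to $h\le\rho^{-7}$. It gives $n=\rho h^{-d}\ge\rho^{15}/h_0$, so only the small-budget case of Section A.5 occurs. No lifts are needed, and (2) and Section A.2 remain valid by convexity of $\mathcal X$. The other steps change as follows.

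**Cells.** Fix a bi-Lipschitz bijection from $[0,1]^d$ onto $\mathcal X$, for example a radial one. The cells are the images of a cubic grid. They have volume $\asymp h^d$ and diameter $O(h)$. Cells at distance $O(h)$ are joined by grid paths of bounded length.

**Electrical flows.** Reflecting the cube in its faces gives a torus grid of side $2K$. Push its electrical flows forward under the folding map, discarding loops. The resulting flows have divergence $\mathbf 1_Q-K^{-d}$. Each edge has $2^d$ preimages, so $\sum_Q\Theta_Q(e)^2=O(1)$ still holds.

**Boundary.** Declare bad all cells within a large constant multiple of $h$ from $\partial\mathcal X$. They form a fraction $O(h)=O(\rho^{-7})$ of the cells, so (10) and (14) still hold.

The flow estimates and part 4 of Lemma A.1 remain valid at the boundary. They use only (2), the evenness of $k_0$, the volumes of cells and upper bounds on the volumes of shells. Lemma A.4 is needed only for cells away from the boundary.

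Near the boundary, the normalized row and column sums in parts 1–3 of Lemma A.1 are $O_*(1)$ rather than small. We use them there only through moments averaged over all points. This adds $O(h)\le O(\delta_0^2)$ to each such average.

**Repair.** Pull the construction of $\mathbf R$ back to the cube, which changes distances and density bounds by constant factors. Extend $\alpha$, $\Psi$ and the cells to the reflected torus, splitting each point mass equally among its mirror images. Each Fourier coefficient of the empirical law still has variance $O(1/n)$. The construction therefore applies with another constant in place of $L$. Folding back does not increase distances.

This completes the proof of Theorem III.3. ∎

## Appendix B. Proofs of the Remaining Theorems

*Proof of Theorem III.4.* Let $d_j$ be the degree of column $j$ in $O$. Since $\sum_jd_j=n\rho$,

$$|O\setminus E|\ge\sum_j\max\{d_j-\rho,0\}=\tfrac12\sum_j|d_j-\rho|.$$

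Condition on the targets. The sources then choose their oracle partners independently, so $d_j$ is binomial with parameters $n$ and some $p$.

If $np\le\rho/2$ or $p\ge3/4$, Jensen's inequality gives $\mathbb E|d_j-\rho|\ge\rho/2$.

Otherwise the variance $v$ is at least $\rho/8$, and the fourth central moment is at most $3v^2+v\le11v^2$. Hölder's inequality gives $\mathbb E|d_j-np|\ge\sqrt{v/11}$. Hence

$$\mathbb E|d_j-\rho|\ge\tfrac12\,\mathbb E|d_j-np|\ge\tfrac12\sqrt{\rho/88}.$$

Summing over $j$ and using $4\sqrt{88}<40$ proves the theorem. ∎

*Proof of Theorem III.6.* Part 1 is Theorem III.3(b) at the stated budget.

For part 2 we use the bump construction of [7]. Let $\alpha$ be uniform. Divide the torus into cubes of side $t=1/\lceil n^{1/(d+2s)}\rceil$, with corners $o_k$. Fix a non-zero smooth function $\zeta$ compactly supported in $(0,1)^d$. For bits $\omega_k$, put

$$\varphi_\omega(x)=\tfrac12|x|^2+a\,t^{2+s}\sum_k\omega_k\,\zeta\big((x-o_k)/t\big).$$

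For a small constant $a$, every $\varphi_\omega$ satisfies Assumption III.1, and its gradient maps each cube onto itself.

Flipping one bit changes the target density by $O(at^s)$ on one cube. The squared Hellinger distance per observation is therefore $O(a^2t^{d+2s})=O(a^2/n)$. For small $a$, the two sample laws are at total variation distance at most $1/2$.

Apply Assouad's lemma [17] conditionally on the sources, whose law does not depend on $\omega$. Each of the $t^{-d}$ cubes contributes expected squared separation $\asymp t^{d}\,t^{2+2s}$. The average risk is thus $\gtrsim t^{2+2s}$.

For part 3, a feasible plan with $\rho=1$ is a scaled permutation matrix. The density of $\beta$ is at most $L^{d+1}$. Hence, with probability at least $1/2$, no target lies within $cn^{-1/d}$ of $\nabla\varphi(x_i)$. ∎

## References

[1] W. Liu, H. Bao, M. Yamada, Z. Huang, N. Zheng, and H. Qian, "Many-to-many matching via sparsity controlled optimal transport," arXiv:2503.24204, 2025.

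[2] H. Bao and S. Sakaue, "Sparse regularized optimal transport with deformed $q$-entropy," *Entropy*, 2022.

[3] T. Liu, J. Puigcerver, and M. Blondel, "Sparsity-constrained optimal transport," *ICLR*, 2023.

[4] J. Korman and R. J. McCann, "Optimal transportation with capacity constraints," *Trans. Amer. Math. Soc.*, 2015.

[5] A. González-Sanz, R. S. Gvalani, and L. Koch, "Sharp local sparsity of regularized optimal transport," arXiv:2604.00843, 2026.

[6] X. Cheng, L. Koch, and H. Xiao, "Global regularity and sparsity for regularised optimal transport," arXiv:2610.01928, 2026.

[7] J.-C. Hütter and P. Rigollet, "Minimax estimation of smooth optimal transport maps," *Ann. Statist.*, 2021.

[8] N. Deb, P. Ghosal, and B. Sen, "Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections," *NeurIPS*, 2021.

[9] T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman, "Plugin estimation of smooth optimal transport maps," *Ann. Statist.*, 2024.

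[10] A.-A. Pooladian and J. Niles-Weed, "Entropic estimation of optimal transport maps," arXiv:2109.12004, 2021.

[11] G. Mordant, "The entropic optimal (self-)transport problem: Limit distributions for decreasing regularization with application to score function estimation," arXiv:2412.12007, 2024.

[12] K. Kato and B. Wang, "Stability of entropic maps with statistical applications," arXiv:2612.46993.

[13] K. Kim, I. Kong, and Y. Kim, "Deep barycentric regression for optimal transport map estimation and its statistical optimality," arXiv:2609.06598, 2026.

[14] G. Sicuro and L. Zdeborová, "The planted $k$-factor problem," *J. Phys. A*, 2021.

[15] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, 2019.

[16] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, 2018.

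[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
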